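# Solver Calls versus Decision Error: Limits of the Fenchel-Young Loss Approach to Data-Driven Inverse Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven inverse optimization fits the cost of an optimization model to noisy observed decisions. Li, Wu and Mao (2025) showed that the convex Fenchel-Young (FY) loss controls the decision error without enumerating parameters. We study how far this guarantee can be improved by algorithms that access the feasible region only through $T$ solver calls. Our setting has $n$ observations with Gaussian noise, an affine cost with $p\le n$ parameters, and bounded convex regions on which quadratic regularization at level $\lambda\le1$ leaves the optimal decision unchanged. The FY estimator then has worst-case error of order $\min\{1,\lambda^{-1}\sqrt{p/n}\}$.

For $p\ge\log n$, $\lambda\ge1/n$ and $T\ge Cn^4$, we find the minimax error up to absolute constants: $T$ calls multiply $\lambda^{-1}\sqrt{p/n}$ by $T^{-2/p}$, until the statistical limit is reached. For fixed $p$ and $\lambda$ and $T\ge n$, the minimax error is $n^{-1}+n^{-p/(2p+4)}T^{-2/(p+2)}$ up to logarithmic factors. The lower bounds need no complexity assumption, and the upper bounds are attained by an anchored version of the FY estimator.

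## 1. Introduction

Inverse optimization recovers the objective of a decision maker from observed decisions (Chan et al. 2025). When the observations are noisy, a natural measure of success is the decision error, the mean squared distance between the predicted and the true optimal decision. Aswani et al. (2018) minimize an empirical version of this distance. That problem is nonconvex, and their general algorithm enumerates a grid of parameters.

Li et al. (2025) replace the distance by the convex FY loss of a regularized forward problem. They bound the decision error by a regularization error plus $4/\lambda$ times the excess FY risk. The second term is of order $n^{-1/2}$, whereas enumeration can reach order $n^{-1}$ up to a logarithm. Their work leaves open whether this difference is real, and how much computation is needed to remove it.

In this paper, we answer these questions for algorithms that access the feasible region through a solver. We work in the case most favorable to the FY bound, where the regularization error is zero, and take the noise to be Gaussian. We prove a lower bound for all such algorithms and design an estimator that matches it in two regimes.

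- **Many parameters** ($\log n\le p\le n$ and $1/n\le\lambda\le1$). The FY estimator is optimal up to constants among algorithms that make $e^{O(p)}$ calls. Dividing the rate $\lambda^{-1}\sqrt{p/n}\le1$ by $K$ takes $(\Theta(K))^{p/2}$ calls, down to the statistical limit.
- **Few parameters** ($p$ and $\lambda$ fixed). The FY estimator is not optimal, even at its own cost. Up to logarithms, the best error with $n$ calls is $n^{-1/2-1/(p+2)}$, and error $n^{-1}$ takes $n^{1+p/4}$ calls.

In both regimes, reaching the statistical limit takes about the square root of the number of candidates used by a grid search.

### 1.1. Related Work

**Inverse Optimization.** Aswani et al. (2018) prove that minimizing the distance risk is NP-hard in the worst case. This gives no bound on the error attainable in a well-specified model. Li et al. (2025) give upper bounds only, adapting the calibration inequality of Blondel et al. (2020, 2022). Fatemi et al. (2026) obtain tight $p/n$ rates for noiseless decisions, and Schlaginhaufen and Kamgarpour (2026) obtain fast rates for inverse reinforcement learning. We know of no earlier tradeoff between solver calls and decision error under decision noise.

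**Regression with Monotone Links.** The regularized decision is the gradient of a convex function of the cost, so the FY loss is the calibrated loss of a generalized linear model (Agarwal et al. 2014). The $n^{-1/2}$ upper bound for scalar Lipschitz links is due to Kakade et al. (2011). Faster rates are known when the derivative of the link is bounded below (Foster and Rakhlin 2020). We make no such assumption.

**Techniques.** Our anchors use the parametrization of a monotone map by Minty (1962). The square-root saving is the one found by Dudley (1974) and Bronshteyn and Ivanov (1975) for approximating convex bodies. The subsample correction comes from Johnson and Zhang (2013). The lower bound hides information from a local oracle, following Nemirovski and Yudin (1983), and uses a bandit change of measure (Auer et al. 2002). Labels that depend on a weakly revealed key appear in the learning tradeoffs of Decatur et al. (2000); see also Blanc et al. (2025).

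## 2. Problem Formulation

### 2.1. Forward and Inverse Optimization

For a context $u$ and a parameter $\theta\in\Theta$, the forward problem is
$$\max\{h(\theta;u)^\top x\mid x\in\mathcal X(u)\},\qquad \mathcal X(u)=\{x\in\mathbb R^d\mid g(u,x)\preceq0\}\neq\emptyset,$$
where each component of $g(u,\cdot)$ is finite and convex. Its solution is $x^\star(\theta;u)$. Norms are Euclidean, and $\mathbb B_k$ is the unit ball of $\mathbb R^k$. Let
$$V_\lambda(\theta;u,x)=h(\theta;u)^\top x-\tfrac\lambda2\|x\|^2,$$
and let $x_\lambda^\star(\theta;u)$ maximize $V_\lambda$ over $\mathcal X(u)$.

**Assumption 1 (Noisy Decisions).** We observe $Y_i=x^\star(\theta^\star;U_i)+W_i$ for $i\in[n]$, where $\theta^\star\in\Theta$. The contexts $U_i$ are IID. The $W_i\sim N(0,I_d)$ are IID and independent of the contexts.

**Assumption 2 (Normalization).** $\Theta=\mathbb B_p$, $\mathcal X(u)\subseteq\mathbb B_d$, and $h(\theta;u)=A(u)\theta+h_0(u)$ with $\|A(u)\|_{\rm op}\le1$.

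**Assumption 3 (Exact Regularization).** For all $\theta\in\Theta$ and all $u$, the forward problem has a unique solution, and $x^\star(\theta;u)=x_\lambda^\star(\theta;u)$.

Exact regularization is studied by Friedlander and Tseng (2007). It holds for the centered balls analyzed by Li et al. (2025, Theorem 3) when $\lambda$ is below their critical value. It implies their uniqueness and well-specification conditions, and it makes their regularization error zero.

An *instance* is a model that satisfies Assumptions 1–3, with any decision and context dimensions. Throughout, $n\ge3$, $1\le p\le n$, $0<\lambda\le1$, and
$$\varepsilon=\sqrt{p/n},\qquad \kappa=\frac1{\lambda\varepsilon}\ge1.$$
Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences.

**Decision Error.** Let $D(\theta)=\mathbb E\|x^\star(\theta;U)-x^\star(\theta^\star;U)\|^2\le4$. For $S\subseteq[n]$, let $\widehat D_S(\theta)$ be the corresponding average over the contexts $U_i$, $i\in S$.

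### 2.2. Solver Calls and Minimax Error

An algorithm knows $h$ and $\lambda$. It learns about $\mathcal X(u)$ through adaptive *calls* of two kinds.

1. **Solve.** Given $u$ and any concave $G:\mathbb R^d\to\mathbb R$, return the minimum-norm maximizer of $G$ over $\mathcal X(u)$.
2. **Inspect.** Given $u$ and $x$, return the value and subdifferential at $x$ of each component of $g(u,\cdot)$.

These calls include forward solves with any cost and any finite convex regularizer, projections, and separation queries. Other computation is free.

The algorithm may be randomized. It receives the data and a new context $U_0$, makes at most $T$ calls, and outputs any $\hat x\in\mathbb R^d$. The minimax error is
$$\mathfrak D(T)=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\|\hat x-x^\star(\theta^\star;U_0)\|^2.$$
If $\hat x=x^\star(\hat\theta;U_0)$ for an estimator $\hat\theta$, the expectation is $\mathbb ED(\hat\theta)$.

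### 2.3. The Fenchel-Young Loss

The FY loss and its gradient are
$$L_\lambda(\theta;u,y)=\max_{x\in\mathcal X(u)}V_\lambda(\theta;u,x)-V_\lambda(\theta;u,y),\qquad \nabla_\theta L_\lambda=A(u)^\top\big(x^\star_\lambda(\theta;u)-y\big).$$
One call evaluates both. Write $\widehat R_S(\theta)$ for the average loss over $S\subseteq[n]$. The FY estimator minimizes $\widehat R_{[n]}$ over $\Theta$.

**Proposition 1 (Error of the FY Estimator).** *The worst-case expected decision error of the FY estimator lies between $c\min\{1,\varepsilon/\lambda\}$ and $C\min\{1,\varepsilon/\lambda\}$. The lower bound also holds if the loss $L_t$ is used instead, for any $0\le t\le\lambda$.*

The upper bound is a version of the guarantee of Li et al. (2025). The lower bound shows that a better analysis of the same estimator cannot improve it on this class.

## 3. Inverse Optimization with Anchored FY Loss

### 3.1. Anchoring

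The FY estimator errs because noise gives the empirical risk a nonzero gradient at $\theta^\star$. A quadratic penalty centered at a suitable point cancels this gradient.

**Lemma 1 (Anchoring).** *Let $F$ be $\widehat R_S$ plus a linear function, let $\mu>0$, and put $z^\star=\theta^\star+\nabla F(\theta^\star)/\mu$. If $\theta\in\Theta$ minimizes $F+\frac\mu2\|\cdot-z\|^2$ over $\Theta$ to within $\zeta$, then*
$$\widehat D_S(\theta)\le\frac{\mu\|z-z^\star\|^2+2\zeta}{\lambda}.$$

The ideal anchor $z^\star$ is unknown, but it lies in $2\mathbb B_p$ whenever $\mu\ge\|\nabla F(\theta^\star)\|$. We can therefore search a net of anchors. The error is quadratic in the mesh of this net and carries the small factor $\mu$.

### 3.2. The Estimator

Let $n'=\lfloor n/3\rfloor\ge n/5$. Take disjoint blocks $I_1,I_2,I_3\subseteq[n]$ of size $n'$. For $m\le n'$, let $S_2\subseteq I_2$ and $S_3\subseteq I_3$ consist of their first $m$ indices.

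> **Algorithm 1: Anchored FY Estimator**
>
> **Require:** the data, a subsample size $1\le m\le n'$, and a number of anchors $M\ge1$.
>
> 1. Compute a pilot $\theta_0$ by minimizing $\widehat R_{I_1}$ over $\Theta$.
> 2. Set $F(\theta)=\widehat R_{S_2}(\theta)+\big(\nabla\widehat R_{I_2}(\theta_0)-\nabla\widehat R_{S_2}(\theta_0)\big)^\top\theta$.
> 3. Take a $6M^{-1/p}$-net $\mathcal Z$ of $2\mathbb B_p$ with at most $M$ points.
> 4. For each $z\in\mathcal Z$ and each $\mu=2^j$ with integer $|j|\le\lceil\log_2n\rceil$, compute a candidate by minimizing $F(\theta)+\frac\mu2\|\theta-z\|^2$ over $\Theta$.
> 5. Return the candidate $\hat\theta$ with the least $\sum_{i\in S_3}\|Y_i-x_\lambda^\star(\theta;U_i)\|^2$.

Each minimization is convex and is run for $O(p^2\log(n/\lambda))$ steps of the ellipsoid method. Step 2 lets each anchor use only $m$ observations while still benefiting from the noise averaging in all of $I_2$.

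## 4. Theoretical Analysis

All proofs are in Sections EC.1–EC.3.

### 4.1. Upper and Lower Bounds

**Theorem 1 (Upper Bound).** *Under Assumptions 1–3, Algorithm 1 and the final prediction use at most $Cp^2\log(n/\lambda)\,(n+mM\log n)$ calls, and*
$$\mathbb ED(\hat\theta)\le\frac C\lambda\left(\varepsilon+\sqrt{\frac{\min\{1,\varepsilon/\lambda\}}m}\right)M^{-2/p}+C\,\frac{p\log(3\kappa)+\log M+\log\log n}{m}.$$

**Remark 1 (Well-Specification).** The proof uses Assumption 3 only to obtain one parameter $\theta^\circ\in\Theta$ with $x_\lambda^\star(\theta^\circ;U)=\mathbb E[Y\mid U]$ almost surely. Under this weaker condition, the same bound holds for the prediction $x_\lambda^\star(\hat\theta;U_0)$.

**Theorem 2 (Lower Bound).** *For every $n\le T\le\infty$,*
$$\mathfrak D(T)\ge c\min\left\{1,\ \Big(\frac\varepsilon\lambda\Big)^{\frac p{p+2}}(T\log n)^{-\frac2{p+2}}+\varepsilon^2\log(3\kappa)\right\}.$$
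*This holds already for instances with $d=p+O(\log n)$, a feasible region that does not depend on the context, and the cost $h(\theta;u)=(\theta,u,1,0,0)$.*

The hard region is thin in the directions that determine the objective, so these coordinates reveal little about $\theta^\star$. Two further coordinates wind around a circle as the cost direction changes. They are large enough to matter for the decision error, but leave the norm of the optimal decision constant, which makes exact regularization possible. The winding encodes a table of signs, and convexity implies that each call reads at most one entry.

### 4.2. Many Parameters

**Theorem 3 (Tradeoff up to Constants).** *Suppose $\log n\le p\le n$, $1/n\le\lambda\le1$, and $Cn^4\le T\le\infty$. Then, up to absolute constants,*
$$\mathfrak D(T)\asymp\min\left\{1,\ \frac1\lambda\sqrt{\frac pn}\;T^{-2/p}+\frac pn\log(3\kappa)\right\}.$$

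With $T=e^{O(p)}$, this is the rate in Proposition 1. Now suppose $\varepsilon\le\lambda$. Error $\varepsilon/(K\lambda)$ requires $(cK)^{p/2}$ calls, and $(CK)^{p/2}$ calls suffice for $1\le K\le c\kappa/\log(3\kappa)$. For comparison, a grid fine enough to guarantee discretization error $\varepsilon^2$ from the Lipschitz bound has mesh $1/\kappa$ and $(\Theta(\kappa))^p$ points.

### 4.3. Few Parameters

**Theorem 4 (Tradeoff in Fixed Dimension).** *Fix $p$ and $\lambda$. For $T\ge n$, let*
$$\Psi=n^{-1}+n^{-\frac p{2p+4}}\,T^{-\frac2{p+2}}.$$
*With constants that depend only on $p$ and $\lambda$,*
$$\mathfrak D(T)\ge\frac{c\,\Psi}{\log n},\qquad \mathfrak D(CT\log^2n)\le C\,\Psi\log n.$$

Table 1 lists the consequences. For example, with two parameters and nearly linearly many calls, anchoring improves the rate $n^{-1/2}$ to the optimal rate $n^{-3/4}$.

**Table 1.** Worst-case performance for fixed $p$ and $\lambda$, omitting logarithmic factors.

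| Method | Calls | Decision error | Status |
|---|---|---|---|
| FY estimator | $n$ | $n^{-1/2}$ | Error is suboptimal |
| Algorithm 1 | $n$ | $n^{-1/2-1/(p+2)}$ | Error is optimal for this budget |
| Algorithm 1 | $n^{1+p/4}$ | $n^{-1}$ | Error and calls are optimal |
| Grid of mesh $1/\kappa$ | $n^{1+p/2}$ | $n^{-1}$ | Calls are suboptimal |

## 5. Conclusion

Under Gaussian noise and exact regularization, we have determined the cost in solver calls of improving on the FY estimator in two regimes. With many parameters, the estimator is optimal short of an exponential search. With few parameters, anchoring improves its exponent at nearly the same cost.

The lower bounds are worst-case statements for oracle algorithms. They do not rule out faster methods for a particular region, such as a ball or a flow polytope, or methods that exploit a formula for $g$. Our bounds also need not match when $p$ is much smaller than $\log n$ and $\lambda$ decreases with $n$.

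## EC.1. Proofs of the Upper Bounds

Write $x(\theta;u)=x_\lambda^\star(\theta;u)$. This is the projection of $h(\theta;u)/\lambda$ onto $\mathcal X(u)$, so it is $1/\lambda$-Lipschitz in $\theta$. We use two standard facts.

- For $r\le1$, the ball $\mathbb B_p$ has an $r$-net of size at most $(3/r)^p$. This gives the net in Step 3 when $M\ge3^p$. For smaller $M$, the origin suffices.
- For a convex $f$ on $\mathbb B_p$, the ellipsoid method (bisection if $p=1$) finds a point within $\omega(\max f-\min f)$ of the minimum using $O(p^2\log(1/\omega))$ evaluations of $f$ and a subgradient (Bubeck 2015, Theorem 2.4). We take $\omega=\lambda/n^3$.

### EC.1.1. Proof of Lemma 1

Put $v=\theta-\theta^\star$. By direct substitution and strong concavity of $V_\lambda$ in $x$,
$$\begin{aligned}
&L_\lambda(\theta;u,y)-L_\lambda(\theta^\star;u,y)-\nabla L_\lambda(\theta^\star;u,y)^\top v\\
&\qquad=V_\lambda(\theta;u,x(\theta;u))-V_\lambda(\theta;u,x(\theta^\star;u))\ \ge\ \tfrac\lambda2\|x(\theta;u)-x(\theta^\star;u)\|^2.
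\end{aligned}$$
Averaging over $S$ gives
$$F(\theta)-F(\theta^\star)\ge\nabla F(\theta^\star)^\top v+\tfrac\lambda2\widehat D_S(\theta).\tag{EC.1}$$
The anchored objective at $\theta$ exceeds its value at $\theta^\star$ by at most $\zeta$. Expanding the penalty therefore gives
$$\tfrac\lambda2\widehat D_S(\theta)\le\mu(z-z^\star)^\top v-\tfrac\mu2\|v\|^2+\zeta\le\tfrac\mu2\|z-z^\star\|^2+\zeta.\qquad\square$$

### EC.1.2. Sampling Bounds

**Lemma EC.1.** *Fix a nonempty $S\subseteq[n]$.*

*(a) $\mathbb E\sup_{\theta\in\Theta}[D(\theta)-8\widehat D_S(\theta)]\le Cp\log(3\kappa)/|S|$.*

*(b) If $\hat\theta$ minimizes $\sum_{i\in S}\|Y_i-x(\theta;U_i)\|^2$ over a fixed finite set $\mathcal C\subseteq\Theta$, then $\mathbb ED(\hat\theta)\le4\min_{\mathcal C}D+16\log|\mathcal C|/|S|$.*

*Proof.* Suppose that, for each $\theta$ in a finite set $\mathcal C$, the variables $X_i(\theta)$ are IID with $\mathbb Ee^{X_i(\theta)/4}\le1$. Jensen's inequality gives
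$$\mathbb E\max_{\theta\in\mathcal C}\frac1{|S|}\sum_{i\in S}X_i(\theta)\le\frac{4\log|\mathcal C|}{|S|}.\tag{EC.2}$$
Let $H_i=\|x(\theta;U_i)-x(\theta^\star;U_i)\|^2\in[0,4]$, and recall that $e^{-t}\le1-t/2$ on $[0,1]$.

(a) For $X_i=D/2-H_i$, we have $\mathbb Ee^{X_i/4}\le e^{D/8}(1-D/8)\le1$. On a $1/\kappa$-net of $\Theta$, (EC.2) gives
$$\mathbb E\max(D-2\widehat D_S)\le8p\log(3\kappa)/|S|.$$
Every $\theta$ has a net point $\theta'$ whose decisions are within $\varepsilon$ of its own. Hence $D(\theta)\le2D(\theta')+2\varepsilon^2$ and $\widehat D_S(\theta')\le2\widehat D_S(\theta)+2\varepsilon^2$. Combine these inequalities with $\varepsilon^2\le p/|S|$.

(b) Given $U_i$, the variable $\ell_i=\|Y_i-x(\theta;U_i)\|^2-\|W_i\|^2$ has law $N(H_i,4H_i)$. Thus $\mathbb Ee^{-\ell_i/4}=\mathbb Ee^{-H_i/8}\le1-D/16$, and (EC.2) applies to $X_i=D/4-\ell_i$. The average of $\ell_i(\hat\theta)$ has expectation at most $\min_{\mathcal C}D$, which proves the claim. $\square$

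### EC.1.3. Proof of Theorem 1

**The pilot.** For any block $I$, we have $\nabla\widehat R_I(\theta^\star)=-|I|^{-1}\sum_{i\in I}A(U_i)^\top W_i$. Therefore
$$\mathbb E\|\nabla\widehat R_I(\theta^\star)\|^2\le p/|I|.\tag{EC.3}$$
Let $\gamma_1=\|\nabla\widehat R_{I_1}(\theta^\star)\|$. The gradient of $\widehat R_{I_1}$ has norm at most $2+\gamma_1$ on $\Theta$, so Step 1 has optimization error at most $2\omega(2+\gamma_1)$. By (EC.1),
$$\tfrac\lambda2\widehat D_{I_1}(\theta_0)\le2\gamma_1+2\omega(2+\gamma_1).$$
Apply (EC.3) and Lemma EC.1(a), and use $\varepsilon^2\log(3\kappa)\le2\varepsilon/\lambda$ and $D\le4$. We obtain
$$\mathbb ED(\theta_0)\le C\min\{1,\varepsilon/\lambda\}.\tag{EC.4}$$
The same argument on the full sample proves the upper bound in Proposition 1.

**The corrected gradient.** Let $\nu_i=A(U_i)^\top(x(\theta^\star;U_i)-x(\theta_0;U_i))$. Given $\theta_0$, these vectors are IID over $i\in I_2$, with $\mathbb E\|\nu_i\|^2\le D(\theta_0)$. Writing bars for averages,
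$$\nabla F(\theta^\star)=\bar\nu_{S_2}-\bar\nu_{I_2}+\nabla\widehat R_{I_2}(\theta^\star).$$
The difference of averages has conditional second moment $(1/m-1/n')\operatorname{tr}\operatorname{Cov}(\nu_i)$. The last term has mean zero given $\theta_0$ and the contexts. Hence $\gamma=\|\nabla F(\theta^\star)\|$ satisfies
$$\mathbb E\gamma^2\le C\big(\varepsilon^2+\min\{1,\varepsilon/\lambda\}/m\big).\tag{EC.5}$$
In particular, $\mathbb P(\gamma>n)\le C/n^2$.

**A good candidate.** Suppose $\gamma\le n$, and take the smallest grid value $\mu\ge\gamma$. Then $\mu\le2\gamma+1/n$ and $\mu\le2n$. Since $z^\star\in2\mathbb B_p$, some $z\in\mathcal Z$ is within $6M^{-1/p}$ of it.

For this pair, the anchored objective has gradient norm at most $2+4\mu\le9n$ on $\Theta$. Its optimization error is therefore at most $18\lambda/n^2$. By Lemma 1, the resulting candidate satisfies
$$\widehat D_{S_2}\le\frac{36(2\gamma+1/n)}\lambda M^{-2/p}+\frac{36}{n^2}.$$
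When $\gamma>n$, use $\widehat D_{S_2}\le4$.

Lemma EC.1(a) and (EC.5) now bound the expected minimum of $D$ over the candidates. There are $O(M\log n)$ candidates, and they are independent of $I_3$. Applying Lemma EC.1(b) conditionally on them gives the stated error bound.

**Calls.** Steps 1 and 2 use $O(np^2\log(n/\lambda))$ calls. Each candidate uses $O(mp^2\log(n/\lambda))$ calls in Steps 4 and 5. The prediction uses one more. $\square$

## EC.2. Proofs of the Lower Bounds

### EC.2.1. The Hard Instances

Fix $s\in(0,1/2]$ and $\Delta>0$ such that
$$\Delta^2\le\min\Big\{\frac12,\ \frac{s^2\varepsilon}{3240\lambda}\Big\}.\tag{EC.6}$$
Put $\alpha=\varepsilon/2$, $\rho=s/9$ and $\eta=\rho^2/5$. Then $\Delta^2\le\eta\alpha/(4\lambda)$.

By a volume bound, $\mathbb B_p$ contains $s$-separated points $\theta_1,\dots,\theta_N$ with $N\ge s^{-p}$. Likewise, $\mathbb B_k$ contains $\frac12$-separated points $u_1,\dots,u_{2n^2}$ for $k=\lceil\log_2(2n^2)\rceil$. The context is uniform on the latter points. Let $q=p+k+1$, $d=q+2$, and $h(\theta;u)=(\theta,u,1,0,0)$. Define
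$$a(\theta,u)=\frac{(\theta,u,1)}{\|(\theta,u,1)\|}\in\mathbb R^q,\qquad a_{jl}=a(\theta_j,u_l).$$

**Separation.** The points $a_{jl}$ are $3\rho$-separated. To check this, write two of them as $(t w,t)$ and $(t'w',t')$, where $\|w\|,\|w'\|\le\sqrt2$ and $t\ge1/\sqrt3$. Then
$$t(w-w')=(tw-t'w')+(t'-t)w'.$$
By Cauchy–Schwarz, $\|w-w'\|$ is at most three times the distance between the two points. Since $\|w-w'\|\ge s=9\rho$, the claim follows.

**The region.** Let $\psi(v)=(1-\|v\|^2)_+^3$. This function is $C^2$, with $\|\nabla\psi\|^2\le3$ and $\|\nabla^2\psi\|_{\rm op}\le6$. For a table of signs $\xi=(\xi_{jl})$, define
$$\phi_\xi(a)=\sum_{j,l}\xi_{jl}\,\psi\Big(\frac{a-a_{jl}}\rho\Big),\qquad f_\xi(a)=\big(\cos\phi_\xi(a),\ \sin\phi_\xi(a)\big).$$
The summands have disjoint supports. Write a decision as $x=(\alpha a,\Delta b)$ with $a\in\mathbb R^q$ and $b\in\mathbb R^2$. The region $\mathcal X_\xi$ is given by the two constraints
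$$\|a\|^2+\eta\|b-f_\xi(a)\|-1\le0,\qquad\|b\|^2-1\le0.$$

**Lemma EC.2.** *Both constraint functions are convex, and $\mathcal X_\xi\subseteq\mathbb B_d$. The unique forward solution is*
$$x^\star(\theta;u)=\big(\alpha\,a(\theta,u),\ \Delta f_\xi(a(\theta,u))\big),$$
*and it equals $x_t^\star(\theta;u)$ for all $0<t\le\lambda$.*

*Proof.* The first constraint function is the supremum over unit vectors $v$ of
$$\|a\|^2+\eta v^\top b-\eta v^\top f_\xi(a)-1.$$
The function $v^\top f_\xi$ is a cosine of $\phi_\xi$ plus a constant phase. Its Hessian thus has norm at most $\|\nabla\phi_\xi\|^2+\|\nabla^2\phi_\xi\|_{\rm op}\le9/\rho^2$. Since $9\eta/\rho^2<2$, each function in the supremum is convex. The second constraint is clearly convex. Feasible points have $\|x\|^2\le\alpha^2+\Delta^2<1$.

The objective is $\alpha\|h\|\,a(\theta,u)^\top a$, and feasibility requires $\|a\|\le1$. The optimum therefore has $a=a(\theta,u)$, which forces $b=f_\xi(a)$.

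Now take a feasible $x$ and put $r=\|a\|$. We have $1-\|b\|\le\|b-f_\xi(a)\|\le(1-r^2)/\eta$. Hence
$$\|x^\star\|^2-\|x\|^2\le2(1-r)\big(\alpha^2+2\Delta^2/\eta\big).$$
Also $h^\top(x^\star-x)\ge\alpha(1-r)$, because $\|h\|\ge1$. Finally, $\lambda(\alpha^2+2\Delta^2/\eta)\le\alpha/2+\alpha/2=\alpha$. It follows that $V_t(\theta;u,x^\star)\ge V_t(\theta;u,x)$ for $t\le\lambda$. $\square$

Every pair $(\xi,\theta_j)$ is thus an instance. Its optimal decision in context $u_l$ is
$$\big(\alpha a_{jl},\ \Delta\cos1,\ \delta\xi_{jl}\big),\qquad\text{where }\delta=\Delta\sin1\text{ and }\delta^2\ge\Delta^2/2.$$

### EC.2.2. Two Information Bounds

**Lemma EC.3 (One Entry per Call).** *For each call there is a position $(j,l)$, determined by the call alone, such that the answer depends on $\xi$ only through $\xi_{jl}$.*

*Proof.* Define the *cell* of $(j,l)$ as $\{x:\|a-a_{jl}\|\le\rho\}$. The cells are closed and disjoint. The *witness* of a call is the point inspected or the maximizer returned.

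Suppose the witness under $\xi$ is $x$. Let $\xi'$ agree with $\xi$ on the cell containing $x$, if there is one. The constraint functions of the two tables then agree near $x$. We claim that the answer under $\xi'$ is the same.

This is immediate for an inspection. For a solve, suppose some $y\in\mathcal X_{\xi'}$ has a larger objective than $x$, or an equal objective and a smaller norm. Points on the segment from $x$ to $y$ that are close to $x$ lie in $\mathcal X_\xi$. By concavity of the objective and convexity of the norm, they also improve on $x$. This contradiction proves the claim.

Now run the call on the all-plus table. If its witness lies in no cell, every table gives the same answer. Otherwise let $(j,l)$ be its cell. All tables with $\xi_{jl}=1$ give this answer.

Under a table with $\xi_{jl}=-1$, the witness must lie in the same cell. If it did not, flipping $\xi_{jl}$ to $1$ would leave it unchanged and outside that cell, which is impossible. By the claim, all tables with $\xi_{jl}=-1$ also give a common answer. $\square$

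**Lemma EC.4.** *Let $J$ be uniform on $[N]$, and let $Z\sim N(w_J,I)$ given $J$, where all $\|w_j\|^2\le r$.*

*(a) A set $\mathcal S(Z)\subseteq[N]$ of size at most $B$ contains $J$ with probability at most $\sqrt{Be^r/N}$.*

*(b) Let $\sigma\in\{\pm1\}^N$ be uniform and independent of $(J,Z)$. Any predicted sign $\hat\sigma(Z,\sigma)$ differs from $\sigma_J$ with probability at least $\frac12(1-\sqrt{e^r/N})$.*

*Proof.* Let $\Lambda_j$ be the density of $N(w_j,I)$ relative to $N(0,I)$, and let $\mathbb E_0$ denote expectation with $Z\sim N(0,I)$. Then $\mathbb E_0\Lambda_j^2\le e^r$. By Cauchy–Schwarz,
$$\mathbb P(J\in\mathcal S)=\frac1N\mathbb E_0\sum_j\Lambda_j\mathbf 1\{j\in\mathcal S\}\le\frac{\sqrt{Ne^r}\sqrt B}N.$$
Orthogonality of the signs gives
$$\mathbb E[\hat\sigma\sigma_J]\le\frac1N\mathbb E_0\Big|\sum_j\sigma_j\Lambda_j\Big|\le\sqrt{e^r/N}.\qquad\square$$

By conditioning, both parts allow additional independent randomness.

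### EC.2.3. Proof of Theorem 2

Draw $\xi$ and $J$ independently and uniformly, and set $\theta^\star=\theta_J$. It suffices to bound the average error from below.

Write $U_i=u_{l_i}$ for $i=0,\dots,n$. The indices $l_i$ are distinct with probability at least $1/2$, and we condition on any distinct values. Let $\hat\sigma\in\{\pm1\}$ be the sign of the last coordinate of $\hat x$, with ties broken arbitrarily. A wrong sign costs at least $\delta^2$. Consequently,
$$\text{if always }\ \mathbb P(\hat\sigma\ne\xi_{Jl_0}\mid l_0,\dots,l_n)\ge\tfrac14,\ \text{ then the average error is at least }\Delta^2/16.\tag{EC.7}$$

Let $Z$ collect the first $q$ coordinates of all observations. It satisfies the hypothesis of Lemma EC.4 with $r=n\alpha^2=p/4$. Coordinate $q+1$ is independent of $J$ and $\xi$, and we treat it as part of the algorithm's randomness. The last coordinates are $y_i=\delta\xi_{Jl_i}+W_{id}$.

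**The computational term.** Let $T<\infty$, and choose
$$s=\frac1{200}\Big(\frac{\lambda}{\varepsilon T\log n}\Big)^{1/(p+2)}\le\frac1{200},\qquad\tau=\frac1{300\Delta^2\log n},$$
with equality in (EC.6). Then $\Delta^2$ is at least a constant times $\min\{1,(\varepsilon/\lambda)^{p/(p+2)}(T\log n)^{-2/(p+2)}\}$. Moreover,
$$T/\tau\le s^2\varepsilon T\log n/\lambda=200^{-(p+2)}s^{-p}.$$
Since $N\ge s^{-p}\ge200^p$, it follows that
$$N\ge100\,e^{p/4}\max\{1,T/\tau\}.\tag{EC.8}$$

By Lemma EC.3, we may replace the calls by at most $T$ lookups of distinct table entries.

Let $P$ be the actual law. The vector $y$ is independent of $(J,Z)$. Given $(J,Z,y)$, the table entries are independent. They are uniform, except that $\xi_{Jl_i}$ has mean $\tanh(\delta y_i)$ for $i\in[n]$. Let $Q$ give the same law to $(J,Z,y)$ and the algorithm's randomness, but make the table uniform and independent of them.

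Let $\mathcal E$ be the event that the algorithm makes fewer than $\tau$ lookups in row $J$ and that $\hat\sigma\ne\xi_{Jl_0}$. Under $Q$, the algorithm learns about $J$ only through $Z$. At most $T/\tau$ rows receive $\tau$ or more lookups. Apply Lemma EC.4(a) to these rows, and Lemma EC.4(b) to column $l_0$. With (EC.8), this gives
$$Q(\mathcal E)\ge\tfrac12-\tfrac1{20}-\tfrac1{10}.$$

To compare $P$ with $Q$, stop the algorithm just before its $\lceil\tau\rceil$-th lookup in row $J$. If it finishes without being stopped, append $\xi_{Jl_0}$ to its transcript. The event $\mathcal E$ is determined by $J$, the data, the algorithm's randomness and this transcript.

A lookup of $(J,l_i)$ with $i\in[n]$ contributes $\log\cosh(\delta y_i)\le\delta^2y_i^2/2$ to the Kullback–Leibler divergence of $Q$ from $P$. All other revealed entries contribute zero. Since $\mathbb Ee^{W_{id}^2/4}=\sqrt2$,
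$$\mathbb E\max_iy_i^2\le1+8\log(\sqrt2\,n)\le12\log n.$$
By the chain rule, the total divergence is at most $6\tau\Delta^2\log n=1/50$. Pinsker's inequality gives $P(\mathcal E)\ge Q(\mathcal E)-1/10\ge1/4$. Now (EC.7) yields $\mathfrak D(T)\ge\Delta^2/16$.

**The statistical term.** Choose instead $s=\kappa^{-1/4}/200$ and
$$\Delta^2=\min\Big\{\frac12,\ \frac{s^2\varepsilon}{3240\lambda},\ \frac{\varepsilon^2}2\log\frac1s\Big\}.$$
We have $s^2\varepsilon/\lambda=\varepsilon^2\sqrt\kappa/200^2$, $\sqrt\kappa\ge\frac12\log(3\kappa)$, and $\log(1/s)\ge\frac14\log(3\kappa)$. Hence $\Delta^2\ge c\min\{1,\varepsilon^2\log(3\kappa)\}$.

Give the algorithm the entire table, so that it needs no calls, and condition on every column except $l_0$. The full vector of observations satisfies the hypothesis of Lemma EC.4 with
$$r=n(\alpha^2+\Delta^2)\le\frac p4+\frac p2\log\frac1s.$$
Thus $e^r/N\le(e^{1/4}\sqrt s)^p\le1/4$. Lemma EC.4(b) and (EC.7) give $\mathfrak D(\infty)\ge\Delta^2/16$.

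Taking the larger of the two bounds proves the theorem. $\square$

### EC.2.4. Proof of the Lower Bound in Proposition 1

Take $s=1/200$ and equality in (EC.6), so that $\Delta^2\ge c\min\{1,\varepsilon/\lambda\}$. By Lemma EC.2, for $0\le t\le\lambda$,
$$L_t(\theta;u,y)=\alpha\|h(\theta;u)\|-h(\theta;u)^\top y+\text{terms that do not depend on }\theta.$$
This is strictly convex in $\theta$, and the last two coordinates of $h$ vanish. The estimator is therefore a function of $Z$ and the contexts alone. Its prediction depends in addition only on the table, which is independent of $(J,Z)$. Since $N\ge100e^{p/4}$, Lemma EC.4(b) and (EC.7) give error at least $\Delta^2/16$. $\square$

## EC.3. Proofs of the Tradeoffs

### EC.3.1. Proof of Theorem 3

For the lower bound, note that $\lambda/(\varepsilon\log n)\ge n^{-2}$ and $p\ge\log n$. Therefore
$$\Big(\frac\varepsilon\lambda\Big)^{\frac p{p+2}}(T\log n)^{-\frac2{p+2}}\ge\frac\varepsilon\lambda\,T^{-2/p}\,n^{-4/p}\ge e^{-4}\,\frac\varepsilon\lambda\,T^{-2/p}.$$
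The claim follows from Theorem 2.

For the upper bound, take $m=n'$. Theorem 1 uses at most $C_0n^4M$ calls for an absolute constant $C_0$. For $T\ge C_0n^4$, choose
$$M=\min\big\{\lfloor T/(C_0n^4)\rfloor,\ \lceil\kappa^{p/2}\rceil\big\}.$$
Since $p\ge\log n$, we have $M^{-2/p}\le CT^{-2/p}+1/\kappa$. Also, $\log M+\log\log n\le Cp\log(3\kappa)$ and $m^{-1/2}\le C\varepsilon$. Theorem 1 gives error at most
$$C\,\frac\varepsilon\lambda\,T^{-2/p}+C\varepsilon^2\log(3\kappa).$$
The error is also at most $4$. $\square$

### EC.3.2. Proof of Theorem 4

Constants here depend on $p$ and $\lambda$. Since $T\ge n$, we have $1/n\le\Psi\le2n^{-1/2}$. The lower bound follows directly from Theorem 2.

For the upper bound, choose
$$m=\min\{n',\lceil1/\Psi\rceil\},\qquad M=\big\lceil(\sqrt n\,\Psi)^{-p/2}\big\rceil.$$
Then $1/m\le5\Psi\le10n^{-1/2}$, so the expression in parentheses in Theorem 1 is $O(n^{-1/2})$. Since $M^{-2/p}\le\sqrt n\,\Psi$ and $\log M\le C\log n$, the error is at most $C\Psi\log n$.

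Finally,
$$mM\le Cn^{-p/4}\,\Psi^{-(p+2)/2}\le CT.$$
The number of calls is therefore at most $C\log n\,(n+T\log n)\le CT\log^2n$. $\square$
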